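\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.03in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{The Batch Complexity of Lipschitz Bandits: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We revisit Lipschitz bandits whose rewards are revealed in batches. Feng, Huang and Wang proved that $\Theta(\log\log T)$ batches are sufficient and necessary for regret of order $T^{\frac{d_z+1}{d_z+2}}$, up to logarithmic factors, where $T$ is the horizon and $d_z$ is the zooming dimension. We give a short, self-contained proof of both halves. For the upper bound, one volume estimate gives their regret and batch bounds, constants included, with no separate analysis of rounding. For the lower bound, the inequality $\cosh\ge1$ and a union bound replace all of the information theory. The simpler argument also proves more: it removes the factor $B^{-2}$ from the lower bound for $B$ adaptively chosen batches, and it covers non-integer $d_z$.
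\end{abstract}

\section{Introduction}

A bandit algorithm learns which actions are good by trying them. In many applications the outcomes can be inspected only a few times, so the algorithm must commit to long batches of actions. One then wants to know how many batches it takes to do as well as with immediate feedback.

For Lipschitz rewards, Feng, Huang and Wang \cite{fhw} showed that the answer is $\Theta(\log\log T)$. Their result has two halves. Their algorithm A-BLiN attains the optimal regret rate with $\mathcal{O}(\log\log T)$ batches, and every policy with that rate needs $\Omega(\log\log T)$ batches, even if it chooses the batch lengths from the data. We reprove both halves from first principles, with the following simplifications.
\begin{itemize}
\item \emph{One regret analysis.} In \cite{fhw}, A-BLiN is first analysed as if each edge length divided the previous one. A second analysis handles rounding by doubling the number of batches and treating odd and even batches differently. We bound the volume of the surviving region by an estimate that rounding does not affect. The extra batches and the second analysis both disappear.
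\item \emph{No information theory.} The lower bound of \cite{fhw} uses a family of ``worlds'', a second layer of perturbations of each world, and a divergence computation for each layer. We compare a fixed reward $\mu_0$ with the mirror images $\mu_0+g$ and $\mu_0-g$. The average of their two likelihood ratios has a pointwise lower bound, so every event can be transferred from $\mu_0$, however unlikely it is.
\end{itemize}
The second is the larger saving; Table~\ref{tab:compare} compares it with earlier arguments. In the upper bound we keep the elimination argument of \cite{fhw}, and include its short proof.

\begin{table}[ht]
\centering
\caption{Proofs of lower bounds for $B$ adaptively chosen batches}
\label{tab:compare}
\small
\begin{tabular}{llclc}
\toprule
proof & setting & layers & tools & loss in $B$\\
\midrule
Gao et al.\ \cite{gao} & finitely many arms & 2 & KL, total variation, tree lemma & $B^{-2}$\\
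Feng et al.\ \cite{fhw} & Lipschitz, integer $d_z$ & 2 & KL, total variation, tree lemma & $B^{-2}$\\
Ma et al.\ \cite{ma} & kernelized & 1 & total variation bounds & polynomial\\
this paper & Lipschitz, real $d_z$ & 1 & $\cosh\ge1$ & none\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Settings \& Preliminaries}

We use the model of \cite{fhw}. The arm set is $\A=[0,1]^d$ with the supremum norm $\|\cdot\|$. An instance is a $1$-Lipschitz function $\mu:\A\to\mathbb{R}$, with maximum $\mu^*=\mu(x^*)$. The horizon is $T\ge2$. Pulling $x_t$ at time $t$ yields $y_t=\mu(x_t)+\xi_t$, where the $\xi_t$ are independent standard Gaussians. The gap of an arm is $\Delta_x=\mu^*-\mu(x)$, and the regret is $R(T)=\sum_{t\le T}\Delta_{x_t}$. Logarithms are to base $2$.

\begin{definition}
Let $S(r)=\{x\in\A:\Delta_x\le r\}$. The \emph{zooming number} $N_r$ is the largest number of disjoint open balls of radius $r/2$ in $S(16r)$. The \emph{zooming dimension} $d_z\in[0,d]$ is the least exponent for which $C_z=\sup_{0<r<1}r^{d_z}N_r$ is finite, and $C_z$ is the \emph{zooming constant}.
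\end{definition}

Our proofs are unchanged if only the centres of the balls are required to lie in $S(16r)$.

\subsection{Batched feedback and the results}

A policy with at most $B$ batches has a random seed, independent of the noise, and selects times $0=t_0\le t_1\le\dots\le t_B=T$. Let $\F_j$ be the information available after batch $j$, namely the seed and the rewards $y_1,\dots,y_{t_j}$. The time $t_j$ and the arms $x_1,\dots,x_{t_j}$ must be $\F_{j-1}$-measurable.

The first half of the result concerns A-BLiN, which is recalled in Section~\ref{sec:alg}.

\begin{theorem}\label{thm:upper}
Let $\eta=\frac{d+1-d_z}{d+2}$ and $M=\big\lfloor\frac{\log\log T}{\log(1/\eta)}\big\rfloor$. A-BLiN uses at most $M+1$ batches, and with probability greater than $1-2T^{-6}$,
\[
R(T)\le(128C_zM+16)\,T^{\frac{d_z+1}{d_z+2}}(\log T)^{\frac1{d_z+2}}.
\]
\end{theorem}

This is \cite[Theorem~2]{fhw}, with the explicit constants of \cite[Theorem~5]{fhw} and without any divisibility assumption. The second half applies to all policies.

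\begin{theorem}\label{thm:lower}
Let $d_z\in[0,d]$ be real and put $\eps=\frac1{d_z+2}$. Let $\I$ be the class of instances with zooming dimension exactly $d_z$ and $C_z\le536^d$. For every policy with at most $B$ batches, some instance in $\I$ has
\[
\E[R(T)]\ge\frac1{512}\,T^{\frac{1-\eps}{1-\eps^B}}.
\]
\end{theorem}

In \cite[Theorems~3 and~10]{fhw} the constant is $\frac1{512B^2}$, and the proof is for integer $d_z$. The value $536^d$ is unimportant, except that it does not depend on $T$ or $B$. A short calculation, given in Appendix~\ref{app:coro}, recovers \cite[Corollary~1]{fhw}.

\begin{corollary}\label{coro}
Fix $d$ and $d_z$. A policy whose expected regret is at most $T^{\frac{d_z+1}{d_z+2}}(\log T)^{\mathcal{O}(1)}$ throughout $\I$ needs $\Omega(\log\log T)$ batches.
\end{corollary}

\subsection{Related Works}

Regret bounds in terms of the zooming dimension come from Kleinberg et al.\ \cite{ksu} and Bubeck et al.\ \cite{bmss}. Successive elimination is due to Even-Dar et al.\ \cite{emm}, and lower bounds from disjoint bumps appear in Kleinberg \cite{kleinberg}. From \cite{fhw} we take the algorithm and its schedule, the elimination argument, the equal split of regret among batches, and the idea of a hard instance that decays linearly away from a $d_z$-dimensional set.

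Feng \cite{feng26} recently gave a variant of A-BLiN that does not need to know $d_z$. It rounds edge lengths down to powers of two, which avoids the odd and even batches but costs a factor exponential in $d$. Lyu and Huang \cite{lyu} study batches together with limited memory on the full Lipschitz class; like us, they sample at the centres of dyadic cubes. Both papers take the $\Omega(\log\log T)$ bound from \cite{fhw}.

Perchet et al.\ \cite{perchet} proved batched lower bounds for static grids. Gao et al.\ \cite{gao} treated adaptive grids by comparison with a deterministic reference grid, and asked whether the resulting loss of $B^{-2}$ can be avoided. We use their events, and multiply their grid by geometric weights. The lower bound proof closest to ours is that of Ma, Chen and Scarlett \cite{ma} for kernelized bandits. They already compare a single layer of alternatives with one null function, but they go through total variation and lose a power of $B$. They also unbalance the batch costs to remove a factor $B$ from their \emph{upper} bound, which is similar in spirit to our weights.

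Direct use of likelihood ratios in bandit lower bounds is classical \cite{mt}, and appears for batched problems in \cite{huang,lyu}. Mixtures over signs and paired perturbations are standard in minimax testing \cite{is,paninski}. The step $\cosh\ge1$ is the one in the usual proof of Borell's inequality for the Gaussian measure of a shifted symmetric set \cite{borell}. Sets defined by digit restrictions are textbook examples in fractal geometry \cite{bp}.

Section~\ref{sec:alg} states the algorithm, Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. The two proofs are independent.

\section{Algorithm}\label{sec:alg}

A-BLiN maintains a region $X_m$ of candidate arms. In batch $m$ it estimates $\mu$ on $X_{m-1}$ to accuracy of order $r_m$ and discards the parts that are visibly suboptimal. The parameters are
\[
\rho=\Big(\frac{\log T}{T}\Big)^{\frac1{d_z+2}},\qquad
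r_m=\rho^{\,1-\eta^m},\qquad
n_m=\Big\lfloor\frac{16\log T}{r_m^2}\Big\rfloor .
\]
Thus $r_0=1$, and $T\rho$ is the rate in Theorem~\ref{thm:upper}. The sequence $(r_m)$ is the ACE sequence of \cite[Definition~3]{fhw}, with its geometric series summed. The cubes may have any edge lengths $1=\ell_0,\ell_1,\dots,\ell_M$ such that
\begin{equation}\label{eq:edge}
r_m\le\ell_m\le2r_m\qquad\text{and}\qquad\ell_{m-1}/\ell_m\text{ is an integer}.
\end{equation}
For example, $\ell_m=2^{\lceil\log r_m\rceil}$ always works.

\begin{algorithm}[ht]
\caption{A-BLiN \cite{fhw}, with edge lengths as in \eqref{eq:edge}}
\label{alg}
\begin{algorithmic}[1]
\STATE Set $X_0=\A$.
\FOR{$m=1,\dots,M$}
\STATE Cut $X_{m-1}$ into closed grid cubes of edge $\ell_m$.
\STATE For each cube $C$ in turn, make $n_m$ consecutive pulls in $C$, at arms within distance $r_m$ of every point of $C$. (The centre of $C$ is such an arm.)
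\STATE Collect the rewards, and let $\wh\mu_m(C)$ be the average reward of the pulls made for $C$.
\STATE Let $X_m$ be the union of the cubes $C$ with $\wh\mu_m(C)\ge\max_{C'}\wh\mu_m(C')-4r_m$.
\ENDFOR
\STATE Spend the remaining steps anywhere in $X_M$.
\end{algorithmic}
\end{algorithm}

If batch $m$ would reach the horizon, the remaining steps are spent anywhere in $X_{m-1}$ and the run ends. So there are at most $M+1$ batches. When the ratios $r_{m-1}/r_m$ are integers, as the proof of \cite[Theorem~5]{fhw} supposes, we may take $\ell_m=r_m$. Then line~4 allows every arm of $C$, and Algorithm~\ref{alg} is the algorithm of that theorem.

\section{Regret Analysis of A-BLiN}\label{sec:upper}

We first check that the surviving arms are good. The lemma below condenses \cite[Lemmas~1--3]{fhw}.

\begin{lemma}\label{lem:survive}
With probability greater than $1-2T^{-6}$, every region $X_m$ formed in the run satisfies $x^*\in X_m\subset S(8r_m)$.
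\end{lemma}

\begin{proof}
The average of $n$ consecutive noise variables exceeds $\sqrt{15(\log T)/n}$ in absolute value with probability at most $2e^{-7.5\log T}<2T^{-8}$. There are at most $T^2$ time intervals, so with the stated probability this happens for none of them. Since $n_m\ge15r_m^{-2}\log T$, the noise then contributes at most $r_m$ to each $\wh\mu_m(C)$. By line~4 and the Lipschitz property,
\[
|\wh\mu_m(C)-\mu(x)|\le2r_m\qquad\text{for all }x\in C.
\]
The claim holds for $X_0=S(1)$. Suppose $x^*\in X_{m-1}$. Every estimate in batch $m$ is at most $\mu^*+2r_m$, and a cube containing $x^*$ has estimate at least $\mu^*-2r_m$. Hence that cube is kept. Every kept cube has estimate at least $\mu^*-6r_m$, so $\mu\ge\mu^*-8r_m$ on it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Work on the event of Lemma~\ref{lem:survive}. The region $X_m$ is tiled by cubes of edge $\ell_m/2$, and these lie in $S(8r_m)\subset S(16\cdot\ell_m/2)$. So there are at most $N_{\ell_m/2}$ of them, and
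\begin{equation}\label{eq:vol}
\vol(X_m)\le C_z(\ell_m/2)^{d-d_z}\le C_zr_m^{d-d_z}.
\end{equation}
Batch $m\le M$, whether completed or not, has at most $\vol(X_{m-1})r_m^{-d}n_m$ pulls, each of gap at most $8r_{m-1}$. Its regret is therefore at most
\begin{equation}\label{eq:batch}
128\log T\cdot\frac{\vol(X_{m-1})\,r_{m-1}}{r_m^{d+2}}
\le128C_z\log T\cdot\Big(\frac{r_{m-1}^{\eta}}{r_m}\Big)^{d+2}
=\frac{128C_z\log T}{\rho^{d_z+1}}
=128C_zT\rho,
\end{equation}
because $r_{m-1}^\eta/r_m=\rho^{\eta-1}$ and $(1-\eta)(d+2)=d_z+1$.

For the last batch, note that $1/\eta=1+\frac{d_z+1}{d+1-d_z}\le d_z+2$, so $1/\rho\le T^\eta$. By the choice of $M$,
\[
r_M/\rho=\rho^{-\eta^M}\le T^{\eta^{M+1}}\le T^{1/\log T}=2.
\]
The last batch thus costs at most $8r_MT\le16T\rho$, and $R(T)\le(128C_zM+16)T\rho$.
\end{proof}

\begin{remark}[The original rounding]
Theorem~\ref{thm:upper} makes the rounded schedule of \cite[Theorem~6]{fhw} unnecessary, but the same estimates cover it. For $k=1,\dots,M$, that schedule uses $2^{\lceil\log r_k\rceil}$ and then $2^{\lfloor\log r_k\rfloor}$ as both edge and accuracy, skipping batches that do not refine. A batch of the first kind goes from an edge at most $r_{k-1}$ to an edge at least $r_k$, so the bound \eqref{eq:batch} holds for it. A batch of the second kind goes from some edge $2\ell$ to $\ell$. By the first inequality in \eqref{eq:vol}, it costs at most $256C_zT\rho\,(\rho/\ell)^{d_z+1}$, and these costs sum to at most $512C_zT\rho$ over $\ell>\rho$. All other pulls have gap at most $16\rho$. The total is at most $(128C_zM+512C_z+16)T\rho$ with at most $2M+1$ batches, as stated there.
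\end{remark}

\section{Lower Bounds}\label{sec:lower}

Fix a policy with at most $B$ batches, and let $R^*\le T$ be the supremum of its expected regret over $\I$. We run the policy on one reference reward $\mu_0$, and show that if $R^*$ is small, a batch that starts early is unlikely to end late. Some batch has to do so, since $B$ batches must reach time $T$.

\subsection{The Hard Instances}

The following lemma contains all the geometry. Each $g_i$ consists of one bump and one dent, so that both $\mu_0+g_i$ and $\mu_0-g_i$ have a peak.

\begin{lemma}\label{lem:inst}
There is a continuous function $\mu_0\le0$ on $\A$ with the following property. For every real $s\ge1$ there are a height $h\ge s^{-\eps}/32$ and $K\ge\max\{2,2sh^2\}$ functions $g_1,\dots,g_K:\A\to[-h,h]$ such that
\begin{enumerate}
\item at each arm, at most one $g_i$ is nonzero;
\item each of the $2K$ functions $\mu_0\pm g_i$ belongs to $\I$ and has maximum $h$.
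\end{enumerate}
\end{lemma}

\begin{proof}
We start from a set of dimension $d_z$. Define a set $J$ of positive integers by $|J\cap[1,n]|=\min\{n,\lfloor nd_z/d\rfloor+2\}$ for $n\ge0$; the right side starts at $0$ and increases in steps of $0$ or $1$. Let $Z_n$ consist of the points of $[0,1)^d$ whose coordinates have nonzero binary digits only at positions in $J\cap[1,n]$. Then $Z_n$ is $2^{-n}$-separated, every point of $Z=\bigcup_mZ_m$ is within $2^{-n}$ of $Z_n$, and
\[
2^{nd_z}\le|Z_n|=2^{d|J\cap[1,n]|}\le4^d\,2^{nd_z}.
\]
Put $\mu_0(x)=-\frac12\dist(x,Z)$.

Given $s$, choose $r=2^{-k}\in[s^{-\eps}/4,\,s^{-\eps}/2)$ and let $h=r/8$. Since $k\ge2$, the number $|Z_k|$ is even and at least $4$. Split $Z_k$ into $K\ge2$ pairs $\{u_i,w_i\}$. Since $r\le s^{-\eps}$, we have $2K\ge r^{-d_z}\ge sr^2$, and so $K\ge2sh^2$. Set
\[
g_i=b_{u_i}-b_{w_i},\qquad\text{where}\quad b_u(x)=\min\Big\{h,\ \big(2h-\tfrac12\|x-u\|\big)_+\Big\}.
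\]
The bump $b_u$ is $\frac12$-Lipschitz, equals $h$ within distance $r/4$ of $u$, and vanishes outside the open ball of radius $r/2$ about $u$. These balls are disjoint. This gives property~1 and, as $\A$ is convex, shows that $g_i$ is $\frac12$-Lipschitz. Hence $\mu_0\pm g_i$ is $1$-Lipschitz, and its maximum is $h$.

It remains to compute the zooming dimension; by symmetry consider $\mu=\mu_0+g_i$. Let $0<\delta<1$ and choose $n$ with $\delta/2<2^{-n}\le\delta$. Since $\Delta_x\ge\frac12\dist(x,Z)$, the balls of radius $33\delta$ about $Z_n$ cover $S(16\delta)$. Each of them holds at most $67^d$ points of a $\delta$-separated set, so
\[
N_\delta\le67^d|Z_n|\le536^d\delta^{-d_z}.
\]
Conversely, for $n\ge k+2$, there are $|Z_n|/|Z_{k+2}|$ points $z\in Z_n$ that agree with $u_i$ in the first $k+2$ digits of every coordinate. They are all optimal, so the cubes $z+[0,2^{-n}]^d$ lie in $S(2^{-n})$. These cubes have disjoint interiors. Thus $N_{2^{-n}}\ge2^{nd_z}/|Z_{k+2}|$ for all large $n$, and the dimension is exactly $d_z$.
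\end{proof}

\subsection{Long Batches Are Unlikely}

Write $\Pr_0$ and $\E_0$ for probability and expectation when the mean reward is $\mu_0$.

\begin{lemma}\label{lem:long}
For $1\le j\le B$ and all real $s,\tau\ge1$,
\[
\Pr_0\big(t_{j-1}\le s,\ t_j\ge\tau\big)\le128R^*\,\frac{s^\eps}{\tau}.
\]
\end{lemma}

\begin{proof}
Call the event $A$, and take $h$ and $g_1,\dots,g_K$ from Lemma~\ref{lem:inst}. On $A$, let $f_i$ be the fraction of the first $t_j$ pulls at which $g_i$ vanishes. Under either of the instances $\mu_0\pm g_i$, each such pull has gap at least $h$, so $R(T)\ge h\tau f_i\one_A$.

The variable $f_i\one_A$ is $\F_{j-1}$-measurable, because batch $j$ is planned in advance. On $\F_{j-1}$, the likelihood ratio of $\mu_0\pm g_i$ to $\mu_0$ is $e^{\pm W_i-V_i/2}$, where
\[
W_i=\sum_{t\le t_{j-1}}g_i(x_t)\big(y_t-\mu_0(x_t)\big),\qquad
V_i=\sum_{t\le t_{j-1}}g_i(x_t)^2 .
\]
Indeed, the event $\{t_{j-1}=n\}$ is determined by the seed and $y_1,\dots,y_n$, and on it this expression is the product of the $n$ Gaussian density ratios. Averaging over the two signs, and using $\cosh\ge1$, $e^{-v}\ge1-v$ and $0\le f_i\le1$, we get
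\begin{equation}\label{eq:cosh}
\frac{R^*}{h\tau}\ \ge\ \E_0\big[\one_Af_i\,e^{-V_i/2}\cosh W_i\big]\ \ge\ \E_0\big[\one_A(f_i-V_i/2)\big].
\end{equation}
At most one $g_i$ is nonzero at each pull. So on $A$ we have $\sum_if_i\ge K-1\ge K/2$ and $\sum_iV_i\le sh^2\le K/2$. Averaging \eqref{eq:cosh} over $i$ gives $\Pr_0(A)\le4R^*/(h\tau)$, and $h\ge s^{-\eps}/32$ finishes the proof.
\end{proof}

\subsection{Communication Lower Bound for Adaptive Grids}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\gamma=\frac{1-\eps}{1-\eps^B}$, and define the reference times
\[
T_j=4^{B-j}\,T^{\frac{1-\eps^j}{1-\eps^B}}\ge1,\qquad0\le j\le B.
\]
They need not be increasing, and may exceed $T$. Since $\eps\le\frac12$,
\[
\frac{T_{j-1}^\eps}{T_j}=4^{\eps(B-j+1)-(B-j)}\,T^{-\gamma}\le2^{1-(B-j)}\,T^{-\gamma}.
\]
In every run $t_0<T_0$ and $t_B=T_B$. So there is a first index $j\ge1$ with $t_j\ge T_j$, and it satisfies $t_{j-1}<T_{j-1}$. By the union bound and Lemma~\ref{lem:long},
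\[
1\le\sum_{j=1}^B\Pr_0\big(t_{j-1}\le T_{j-1},\ t_j\ge T_j\big)
\le128R^*T^{-\gamma}\sum_{j=1}^B2^{1-(B-j)}
<512R^*T^{-\gamma}.
\]
Hence $R^*>T^\gamma/512$, and some instance in $\I$ has expected regret at least $T^\gamma/512$.
\end{proof}

\begin{remark}[Finitely many arms]
With $n\ge4$ Gaussian arms, take $\mu_0=0$, $K=\lfloor n/2\rfloor$ and $h=\sqrt{K/(2s)}$. Let $g_i$ equal $h$ and $-h$ on the $i$-th pair of arms, and $0$ elsewhere. All gaps are at most $\sqrt n$, as required in \cite{gao}. The proof of Lemma~\ref{lem:long} again gives $\Pr_0(A)\le4R^*/(h\tau)$. The union bound above, with $\eps=\frac12$, then shows that the minimax regret is at least $\frac1{36}\sqrt n\,T^{1/(2-2^{1-B})}$. For four or more arms, this answers the minimax part of the question in \cite{gao} about the factor $B^{-2}$. It does not address the gap-dependent part.
\end{remark}

\section{Conclusion}

The $\Theta(\log\log T)$ batch complexity of Lipschitz bandits rests on two elementary estimates. The volume bound \eqref{eq:vol} controls the cost of every refinement batch of A-BLiN, rounded or not. The mirror-image bound \eqref{eq:cosh} shows that a long batch costs regret in proportion to its probability under a single reference reward. A weighted union bound then handles adaptive grids with no loss in the number of batches.

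\appendix

\section{Proof of Corollary~\ref{coro}}\label{app:coro}

Suppose a policy with at most $B$ batches has expected regret at most $\Lambda T^{1-\eps}$ throughout $\I$, where $\Lambda\ge1$. Since
\[
\frac{1-\eps}{1-\eps^B}\ge(1-\eps)(1+\eps^B)\ge1-\eps+\frac{\eps^B}{2},
\]
Theorem~\ref{thm:lower} gives $T^{\eps^B/2}\le512\Lambda$. Taking logarithms twice,
\[
B\ge\frac{\log\log T-\log\big(2\log(512\Lambda)\big)}{\log(d_z+2)}.
\]
For $\Lambda=(\log T)^{\mathcal{O}(1)}$, the numerator is $(1-o(1))\log\log T$. \qed

\end{document}
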